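# Persistent Lower Bounds for Universal Regression: Littlestone Gaps Determine the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Attias et al. (2024) showed that in realizable regression under the absolute loss, no optimal universal rate lies between $e^{-n}$ and $o(1/n)$. As is customary, their lower bound holds at infinitely many sample sizes. We ask which lower bounds are *persistent*, meaning that one distribution forces the corresponding sample complexity at every small accuracy. For the cut-off loss, the gap between exponential and linear rates survives. For the absolute loss, it fills in. We prove that for every measurable class, the threshold exponent among the rates $n^{-\beta}$, $\beta>1$, equals the least order of convergence of the label gaps in an infinite Littlestone tree. Every threshold in $[1,\infty]$ occurs. In contrast, the stretched exponential rates are either all persistent or all non-persistent. For bounded ReLU networks with $k\ge2$ hidden units and $d\ge2$ inputs, the threshold is $n^{-1}\exp(-\Theta(\sqrt{\ln n/(kd)}))$.

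**Keywords:** Regression, Universal Rates, Sample Complexity, Scaled Littlestone Trees

## 1. Introduction

The universal learning framework of Bousquet et al. (2021) studies how the loss of a learner decays when the data distribution is fixed and the sample grows. Attias et al. (2024) brought this framework to realizable regression. They found that the absolute loss admits infinitely many rates slower than $1/n$. Among faster rates they found a gap, as in classification: a class is either learnable at an exponential rate or not learnable at any fixed rate $o(1/n)$.

A lower bound in this framework has to hold only at infinitely many sample sizes. For the absolute loss this freedom is used heavily. The obstruction is an infinite Littlestone tree in which the gap between the two labels at a node may shrink with the depth. The proof makes up for small gaps by placing the hard sample sizes very far apart. The resulting bound does not depend on how fast the gaps vanish, and it says little about the number of samples needed for a given accuracy.

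In this work we ask: *which lower bounds can a single distribution enforce at every accuracy?* For rates faster than linear, the answer is governed by the speed at which the gaps vanish.

### 1.1. The Regression Task and Persistent Lower Bounds

Let $\mathcal X$ be a Polish space. A *class* is a nonempty family $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\mathcal X\to[0,1]$ is Borel. This is the usual measurability assumption. We allow real labels, so the rational labels of Attias et al. (2024) are a special case.

A finite sample is *consistent* if some $h\in\mathcal H$ fits it exactly. A distribution $\mathcal D$ on $\mathcal X\times[0,1]$ is *realizable*, written $\mathcal D\in\mathrm{RE}(\mathcal H)$, if $\inf_{h\in\mathcal H}\Pr[h(X)\ne Y]=0$. By a union bound, i.i.d. samples from such a distribution are almost surely consistent.

A *learner* is a sequence of universally measurable rules that map $n$ examples and a test point to a prediction in $[0,1]$. Its expected absolute loss and expected $\gamma$-cut-off loss are
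$$L_{\mathcal D}(\widehat h_n)=\mathbf E\,|\widehat h_n(X)-Y|,\qquad L^\gamma_{\mathcal D}(\widehat h_n)=\Pr\big[|\widehat h_n(X)-Y|>\gamma\big],$$
where the training examples and $(X,Y)$ are i.i.d. from $\mathcal D$. For a given learner, put
$$\bar L_{\mathcal D}(n)=\sup_{m\ge n}L_{\mathcal D}(\widehat h_m).$$
The least $n$ with $\bar L_{\mathcal D}(n)\le\varepsilon$ is the learner's *sample complexity* on $\mathcal D$ at accuracy $\varepsilon$.

**Definition 1 (Persistent Lower Bound)** *A rate $R:\mathbb N\to(0,1]$ is **persistent** for $\mathcal H$ if for every learner there is $\mathcal D\in\mathrm{RE}(\mathcal H)$ such that*
$$\liminf_{n\to\infty}\bar L_{\mathcal D}(n)/R(n)>0 .$$
*Persistence for the cut-off loss is defined in the same way from $L^\gamma_{\mathcal D}$. Unless stated otherwise, the loss is absolute.*

Thus $n^{-\beta}$ is persistent exactly when every learner, on some fixed distribution, has sample complexity $\Omega(\varepsilon^{-1/\beta})$ for all small $\varepsilon$. The **persistent exponent** of $\mathcal H$ is
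$$\beta^*(\mathcal H)=\inf\{\beta>1:\ n^{-\beta}\text{ is persistent for }\mathcal H\}\in[1,\infty],$$
with $\inf\emptyset=\infty$.

### 1.2. Main Results

We begin with the cut-off loss, for comparison. The following is a minor sharpening of Theorems 14 and 16 of Attias et al. (2024).

**Proposition 1 (Persistent Rates for Cut-Off Loss)** *Fix $\gamma\in(0,1/2)$. Under the $\gamma$-cut-off loss, every class is either learnable at an exponential rate or has $1/n$ as a persistent lower bound.*

The absolute loss behaves differently.

**Theorem 2 (Persistent Rates for Absolute Loss)**

- *(a) Every number in $[1,\infty]$ is the persistent exponent of some class with rational labels.*
- *(b) For every class, either all the rates $e^{-n^c}$, $0<c<1$, are persistent, or none is.*
- *(c) Some class requires arbitrarily slow rates in the usual sense, although none of the rates $e^{-n^c}$, $0<c<1$, is persistent for it.*

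Intermediate thresholds also arise for familiar classes. Let $\mathcal N_{k,d}$ consist of the functions $x\mapsto\sum_{j=1}^k a_j(\langle w_j,x\rangle+b_j)_+$ on $[0,1]^d$, with all scalar parameters in $[-1,1]$ and the output clipped to $[0,1]$.

**Theorem 3 (Bounded ReLU Networks)** *Let $k,d\ge2$. The rate*
$$\frac1n\exp\left(-C\sqrt{\frac{\ln n}{kd}}\right)$$
*is persistent for $\mathcal N_{k,d}$ when $C=8$, and is not persistent when $C=0.8$.*

**Gap Sequences and Persistent Rates.** These results follow from a combinatorial characterization. A *gap sequence* is a non-increasing sequence $(\gamma_\ell)_{\ell\ge1}$ in $(0,1)$. The trees below are those of Attias et al. (2024, Definition 9), except that we use a strict inequality.

**Definition 2 (Scaled Littlestone Tree)** *A **$(\gamma_\ell)$-Littlestone tree** for $\mathcal H$ is a complete binary tree, with its root at level $1$, whose internal nodes carry points of $\mathcal X$. The two edges leaving a node at level $\ell$ carry labels that differ by more than $\gamma_\ell$. The examples along every finite path from the root must form a consistent sample. We say that $\mathcal H$ **sustains** $(\gamma_\ell)$ if it has an infinite $(\gamma_{\ell+\ell_0})_{\ell\ge1}$-Littlestone tree for some $\ell_0\ge0$.*

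**Definition 3 (Littlestone Order)** *The **Littlestone order** of $\mathcal H$ is*
$$\operatorname{ord}(\mathcal H)=\inf\big\{b>1:\ \mathcal H\text{ sustains }(e^{-b^\ell})\big\}\in[1,\infty].$$

The sequence $\gamma_\ell=e^{-b^\ell}$ satisfies $\gamma_{\ell+1}=\gamma_\ell^{\,b}$, so it converges with order $b$ in the sense of numerical analysis. Define also
$$\operatorname{tow}(1)=2,\qquad\operatorname{tow}(\ell+1)=2^{\operatorname{tow}(\ell)},\qquad R_\kappa(n)=n^{-1}e^{-\kappa\sqrt{\ln n}}\quad(\kappa>0).$$
Our main theorem is the following.

**Theorem 4 (Combinatorial Characterization for Absolute Loss)** *For every class $\mathcal H$:*

- *(a) $\beta^*(\mathcal H)=\operatorname{ord}(\mathcal H)$.*
- *(b) For each $c\in(0,1)$, the rate $e^{-n^c}$ is persistent if and only if $\mathcal H$ sustains $(1/\operatorname{tow}(\ell))$.*
- *(c) Let $c>0$. If $\mathcal H$ sustains $(e^{-c\ell})$, then $R_{\sqrt{8c}}$ is persistent. If it does not, and some learner has $\Pr[\widetilde h_n(X)\ne Y]\le(\ln n)^{O(1)}/n$ on every realizable distribution, then $R_\kappa$ is not persistent for any $\kappa<\sqrt{2c}$.*

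For one family of classes we also settle the boundary cases. Given a gap sequence with $\gamma_1\le1/2$, the *tree class* $\mathcal T(\gamma_\ell)$ has the finite sign strings as its domain. For each $\omega\in\{\pm1\}^{\mathbb N}$ it contains the function with
$$h_\omega(\omega_1\cdots\omega_{\ell-1})=\tfrac12+\omega_\ell\gamma_\ell\quad(\ell\ge1),\qquad h_\omega=\tfrac12\text{ elsewhere}.$$

**Theorem 5 (Exact Thresholds for Tree Classes)** *For $\mathcal T(\gamma_\ell)$:*

- *(a) For $\beta>1$, the rate $n^{-\beta}$ is persistent if and only if $\sum_\ell\beta^{-\ell}\ln(1/\gamma_\ell)<\infty$.*
- *(b) If $\gamma_\ell=\Theta(e^{-c\ell})$ with $c>0$, then $R_\kappa$ is persistent if and only if $\kappa\ge\sqrt{8c}$.*

The example with optimal rate $o(1/n)$ in Attias et al. (2024, Theorem 23) is a tree class with $\gamma_\ell=\Theta(3^{-\ell})$. Its threshold is therefore $n^{-1}\exp(-\sqrt{8\ln3\,\ln n})$.

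### 1.3. New Challenges Compared to Prior Work

**Losses Below $1/n$.** Earlier learners simulate a game on the data until it stabilizes and then aggregate many runs. With vanishing gaps there need not be a final stable predictor. A holdout set also cannot, in general, distinguish between losses far below $1/n$. We instead follow the *median* of an ordinal rank along a fixed schedule of sample sizes and scales. This median cannot decrease at every step, and each step at which it fails to decrease yields a very accurate predictor.

**Keeping the Accuracy.** The learner does not know which steps are successful, yet a sample complexity bound must hold at all later sample sizes. We use an asymmetric holdout rule that, with high probability, never does worse than the newest predictor and remains competitive with all older ones.

### 1.4. Related Work

**Universal Rates.** Lower bounds for a fixed distribution were studied by Schuurmans (1997) and Antos and Lugosi (1998). They were characterized for binary classification by Bousquet et al. (2021, 2023), with extensions to multiclass learning (Hanneke et al., 2023) and agnostic learning (Hanneke and Moran, 2026). These characterizations concern bounds that hold infinitely often. Devroye et al. (1996, Theorem 7.2) state a slow-rate bound for all $n$, but for unrestricted classification. Høgsgaard et al. (2026) study universal rates under the squared loss. We know of no earlier characterization of persistent rates between linear and exponential.

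**Scaled Trees.** Sums of gaps characterize the cumulative loss in realizable online regression (Attias et al., 2023). Doron-Arad et al. (2026) bound these sums by covering numbers, and show that two bounded ReLUs already have infinite Littlestone dimension. Our network proof uses a related packing argument and differences of two ReLUs. Tsir Cohen et al. (2026) use trees with growing gaps to characterize consistency under unbounded losses.

**Borrowed Tools.** Our ranks adapt the ordinal Littlestone dimension of Bousquet et al. (2021), which extends Littlestone (1988). Our lower bound uses their distribution on a branch, with the branch chosen against the learner as in Attias et al. (2024, Theorem 20). The learner for tree classes is from Attias et al. (2024, Theorem 23). Holdout comparisons were used to make learning curves monotone by Bousquet et al. (2022). For $\beta=2$, the series in Theorem 5(a) has the form of the small-divisor condition of Brjuno (1971).

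### 1.5. Further Remarks and Open Problems

Our upper bounds on $\bar L_{\mathcal D}$ hold along a sequence of sample sizes that depends on $\mathcal D$. This is necessary, by the lower bound of Attias et al. (2024). Our lower bounds concern sample complexity. They apply to the learning curve at every large $n$ when that curve is non-increasing, but they do not exclude isolated small values of a non-monotone curve. We do not treat persistent rates slower than linear.

We leave open whether a branchwise version of Theorem 5(a) decides the case $\beta=\operatorname{ord}(\mathcal H)$ for every class. The exact constant in Theorem 3 is also open.

## 2. Persistent Rates Landscape for Cut-Off Loss

Proposition 1 follows from two lemmas, which we state for general gap sequences because we also need them for the absolute loss. The first makes all sufficiently deep levels of one branch hard at once. It is proved in Appendix A.1.

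**Lemma 6 (Lower Bound)** *Suppose $\mathcal H$ has an infinite $(\gamma_\ell)$-Littlestone tree. Let $N_\ell$ be positive integers with $N_{\ell+1}\ge2N_\ell$ for all large $\ell$. For every learner there is $\mathcal D\in\mathrm{RE}(\mathcal H)$ such that, for all large $\ell$,*
$$\Pr\big[|\widehat h_{N_\ell}(X)-Y|>\gamma_\ell/2\big]\ge\frac1{16N_\ell}.$$
*In particular, $\bar L_{\mathcal D}(n)\ge\gamma_\ell/(32N_\ell)$ for all such $\ell$ and all $n\le N_\ell$.*

The second lemma is proved in Appendix C. We write $S+(x,y)$ for a sample with one example appended, and $S\subseteq S'$ if every example of $S$ occurs in $S'$.

**Lemma 7 (Ranks)** *Suppose $\mathcal H$ does not sustain $(\gamma_\ell)$. Then there are maps $\rho_1,\rho_2,\dots$ on finite samples, whose values are $-1$ or ordinals below a fixed countable ordinal, with the following properties.*

- *(R1) $\rho_\ell(S)\ge0$ if and only if $S$ is consistent. If $S\subseteq S'$, then $\rho_\ell(S')\le\rho_\ell(S)$.*
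- *(R2) For consistent $S$ and $S'\supseteq S$, let $I_\ell(S,S',x)$ be the smallest closed interval containing $\{y:\rho_{\ell+1}(S'+(x,y))\ge\rho_\ell(S)\}$, or $\{0\}$ if this set is empty. Its length is at most $\gamma_\ell$.*
- *(R3) The maps $\rho_\ell$ and the endpoints of $I_\ell$ are universally measurable.*

*If the gap sequence is constant, then $\rho_\ell$ does not depend on $\ell$.*

With constant gaps, the rank of a growing sample reaches its essential minimum exponentially fast. From then on the test label lies in a known short interval. Appendix A.2 gives the details.

## 3. Persistent Rates Landscape for Absolute Loss

### 3.1. A Learner for Vanishing Gaps

Our main technical result is a converse to Lemma 6, proved in Appendix B.1.

**Theorem 8 (Absolute Loss - Upper Bound)** *Suppose $\mathcal H$ does not sustain $(\gamma_\ell)$. Let $N_\ell$ be positive integers with $N_{\ell+1}\ge8N_\ell$ for all large $\ell$, and put*
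$$\lambda_\ell=\lceil4\ln N_{\ell+1}\rceil,\qquad n_\ell=3\lambda_\ell N_\ell .$$
*Let $\widetilde h$ be any learner, and write $\eta_{\mathcal D}(n)=\Pr[\widetilde h_n(X)\ne Y]$. There is a learner such that, for every $\mathcal D\in\mathrm{RE}(\mathcal H)$ and infinitely many $\ell$,*
$$\bar L_{\mathcal D}(n_\ell)\le16\,\gamma_\ell\,\eta_{\mathcal D}(N_\ell)+\frac{64\lambda_\ell}{N_{\ell+1}} .$$

The learner uses about $N_\ell$ examples, yet the second term is about $1/N_{\ell+1}$. The trivial bound $\eta_{\mathcal D}\le1$ suffices for parts (a) and (b) of Theorem 4.

### 3.2. From Gaps to Rates

With gaps $e^{-b^\ell}$, the natural schedule has $N_{\ell+1}\approx N_\ell^{\,b}$. If the tree exists, Lemma 6 keeps $\bar L_{\mathcal D}$ above roughly $1/N_{\ell+1}$ between $N_\ell$ and $N_{\ell+1}$. If it does not, Theorem 8 reaches roughly that loss at size $N_\ell$ for infinitely many $\ell$. Both bounds correspond to the exponent $b$. Other schedules handle tower gaps and geometric gaps. Appendices B.2–B.4 prove Theorem 4, which implies Theorem 2(b).

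### 3.3. Classes that Attain the Rates

For tree classes, persistence reduces to a recursion for the masses along a branch. This gives Theorems 5 and 2(a) in Appendix B.5. For networks, each level of a tree can reveal a constant number of bits about one of $\Theta(kd)$ parameters. The gaps then decay like $e^{-\Theta(\ell/(kd))}$, which gives Theorem 3 in Appendix B.6. Theorem 2(c), proved in Appendix B.7, uses large shattered blocks that are each followed by much smaller gaps.

## Appendix A. Persistent Rates Landscape for Cut-Off Loss

Throughout the appendices, $S_m$ denotes an i.i.d. sample of size $m$ from $\mathcal D$.

### A.1. A Branch that Is Hard at Every Level (Lower Bound)

**Proof of Lemma 6.** Choose $\ell_1\ge2$ such that $N_{\ell+1}\ge2N_\ell$ for $\ell\ge\ell_1$. Given a branch with examples $(x_\ell,y_\ell)$, let $\mathcal D$ put mass $1/(4N_\ell)$ on the $\ell$-th example for each $\ell\ge\ell_1$, and the remaining mass on the first example. Finite prefixes are consistent and the tail mass tends to zero, so $\mathcal D$ is realizable.

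For $\ell\ge\ell_1$, the levels $\ell,\ell+1,\dots$ have total mass at most $1/(2N_\ell)$. Hence the event $E_\ell$ that $S_{N_\ell}$ avoids them has probability at least $1/2$.

We choose the branch one edge at a time, arbitrarily before level $\ell_1$. Once the first $\ell-1$ edges are fixed, so are the point $x_\ell$ and the conditional law of $S_{N_\ell}$ given $E_\ell$. Every prediction is more than $\gamma_\ell/2$ away from at least one of the two labels available at $x_\ell$. We can therefore choose $y_\ell$ so that
$$\Pr\big[|\widehat h_{N_\ell}(x_\ell)-y_\ell|>\gamma_\ell/2\ \big|\ E_\ell\big]\ge\tfrac12 .$$
Later choices do not affect this inequality. Multiplying by $\Pr[E_\ell]\ge1/2$ and by the mass $1/(4N_\ell)$ proves the claim. ■

### A.2. Exponential Rates or Persistent Linear Rates

**Proof of Proposition 1.** If $\mathcal H$ sustains the constant sequence $2\gamma$, then Lemma 6 with $N_\ell=2^\ell$ shows that $1/n$ is persistent for the $\gamma$-cut-off loss.

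Otherwise, take $\rho$ and $I$ from Lemma 7, and predict the midpoint of $I(S_n,S_n,x)$. Fix $\mathcal D\in\mathrm{RE}(\mathcal H)$. Let $r$ be the least ordinal such that $q=\Pr[\rho(S_m)=r]>0$ for some $m\ge1$. Ranks take countably many values, so a sample of any size has rank at least $r$ almost surely. Splitting $S_n$ into blocks of size $m$ and using (R1) gives
$$\Pr[\rho(S_n)>r]\le(1-q)^{\lfloor n/m\rfloor}.$$
When $\rho(S_n)=r$, almost surely $\rho(S_n+(X,Y))\ge\rho(S_n)$, and so $Y\in I(S_n,S_n,X)$. By (R2), the prediction is then within $\gamma$ of $Y$. ■

## Appendix B. Persistent Rates Landscape for Absolute Loss

### B.1. Vanishing Gaps (Upper Bound)

**Proof of Theorem 8.** After discarding finitely many initial terms of both sequences, we may assume that $N_{\ell+1}\ge8N_\ell$ for all $\ell$. Take $\rho_\ell$ and $I_\ell$ from Lemma 7, and fix $\mathcal D\in\mathrm{RE}(\mathcal H)$.

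**Step 1: good levels.** Let $r_\ell$ be the least ordinal with $\Pr[\rho_\ell(S_{N_\ell})\le r_\ell]\ge1/2$. Since ranks take countably many values, we also have $\Pr[\rho_\ell(S_{N_\ell})\ge r_\ell]\ge1/2$.

Call $\ell$ *good* if $r_{\ell+1}\ge r_\ell$. There is no infinite strictly decreasing sequence of ordinals, so infinitely many levels are good. The $r_\ell$ are used only in the analysis.

In this step and the next, write $N=N_\ell$, $N'=N_{\ell+1}$, $\lambda=\lambda_\ell$ and $r=r_\ell$. Suppose $\ell$ is good, and let $q=\Pr[\rho_{\ell+1}(S_{2N})<r]$. The sample $S_{N'}$ contains
$$K=\lfloor N'/(2N)\rfloor\ge 2N'/(5N)$$
disjoint blocks of size $2N$. If $\rho_{\ell+1}(S_{N'})\ge r$, then by (R1) the same holds for each block. Thus $(1-q)^K\ge1/2$, which gives
$$q\le\frac{\ln2}{K}\le\frac{2N}{N'}\le\frac14. \tag{1}$$

**Step 2: a predictor for each level.** For every $\ell$, we construct a predictor $F_\ell$ from $2\lambda N$ examples. Split them into batches $B^1,\dots,B^\lambda$ of size $2N$. Let $B^i_t$ denote the first $t$ examples of batch $i$, and put $\alpha_i=\rho_\ell(B^i_N)$.

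For $N\le t<2N$, say that batch $i$ is *alive at $t$* if $\rho_{\ell+1}(B^i_t)\ge\alpha_i\ge0$. Select an alive batch $i$ with the least $\alpha_i$, breaking ties by index, and set
$$J_t(x)=I_\ell(B^i_N,B^i_t,x).$$
If no batch is alive, set $J_t(x)=\{0\}$. Train $\widetilde h_N$ on $B^1_N$, and let $f_t(x)$ be the point of $J_t(x)$ nearest to $\widetilde h_N(x)$. Define
$$F_\ell=\frac1N\sum_{t=N}^{2N-1}f_t .$$
By (R2),
$$|f_t(X)-Y|\le\gamma_\ell\,\mathbf 1\{\widetilde h_N(X)\ne Y\}+\mathbf 1\{Y\notin J_t(X)\}. \tag{2}$$

Now let $\ell$ be good. Call batch $i$ *sound* if $\alpha_i\le r\le\rho_{\ell+1}(B^i)$. By (1), each batch is sound with probability at least $1/2-q\ge1/4$. So the probability that none is sound is at most $(3/4)^\lambda\le1/N'$.

A sound batch is alive at every $t$. If one exists, the selected batch $i$ therefore has $\alpha_i\le r$. If in addition $Y\notin J_t(X)$, then the selected batch satisfies
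$$\rho_{\ell+1}\big(B^i_t+(X,Y)\big)<\alpha_i\le\min\{r,\ \rho_{\ell+1}(B^i_t)\}. \tag{3}$$

Fix an index $i$. Since $\alpha_i$ is determined by $B^i_t$, the probability of (3) is unchanged when $B^i_t+(X,Y)$ is replaced by $B^i_{t+1}$. After this replacement the events for different $t$ are disjoint, because $\rho_{\ell+1}(B^i_t)$ is non-increasing in $t$. Each of them implies $\rho_{\ell+1}(B^i)<r$. Their probabilities thus sum to at most $q$.

We take a union bound over $i$, average (2) over $t$, and apply (1). For good $\ell$ this gives
$$\mathbf E|F_\ell(X)-Y|\le\gamma_\ell\,\eta_{\mathcal D}(N)+\frac1{N'}+\frac{\lambda q}{N}\le\gamma_\ell\,\eta_{\mathcal D}(N_\ell)+\frac{3\lambda_\ell}{N_{\ell+1}} . \tag{4}$$

**Step 3: one learner for all sample sizes.** With fewer than $n_1$ examples, predict $0$. With $m$ examples, where $n_k\le m<n_{k+1}$, train $F_1,\dots,F_k$ on initial segments of the first $2\lambda_kN_k$ examples. Let $e_j$ be the population absolute loss of $F_j$, and let $\hat e_j$ be its empirical loss on the next $v=\lambda_kN_k$ examples. Put $\tau=1/N_k$, and let $j^*$ be the first minimizer of $\hat e_j$. The learner outputs
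$$F_{j^*}\ \text{ if }\ \hat e_k>4\hat e_{j^*}+3\tau,\qquad\text{and }F_k\text{ otherwise}.$$
This rule does not depend on $\mathcal D$, and it is universally measurable by (R3).

For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Conditionally on the predictors, the exponential Markov inequality therefore gives
$$\Pr[\hat e_j>2e_j+\tau]\le e^{-v\tau},\qquad\Pr[e_j>2\hat e_j+\tau]\le e^{-v\tau/2}.$$
Hence, except with probability $2ke^{-\lambda_k/2}\le2k/N_{k+1}^2\le1/N_{k+1}$, we have
$$\hat e_j\le2e_j+\tau\quad\text{and}\quad e_j\le2\hat e_j+\tau\qquad\text{for all }j\le k. \tag{5}$$

Assume (5), and let $e_{\rm out}$ be the population loss of the output. If the learner switches to $F_{j^*}$, then
$$2e_k+\tau\ge\hat e_k>4\hat e_{j^*}+3\tau\ge2e_{j^*}+\tau .$$
So in both cases $e_{\rm out}\le e_k$. The empirical loss of the output is also at most $4\hat e_j+3\tau$ for every $j\le k$. By (5), this gives $e_{\rm out}\le16e_j+15\tau$.

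Finally, let $\ell$ be good and $m\ge n_\ell$, so that $k\ge\ell$. If $k=\ell$, use $e_{\rm out}\le e_\ell$. If $k>\ell$, use $e_{\rm out}\le16e_\ell+15/N_{\ell+1}$. Adding the probability that (5) fails, in both cases
$$L_{\mathcal D}(\widehat h_m)\le16\,\mathbf E[e_\ell]+16/N_{\ell+1}.$$
Together with (4), this proves the theorem. ■

### B.2. Power Laws

**Lemma 9** *Let $\beta>1$. If $\mathcal H$ sustains $(\gamma_\ell)$ and $\sum_\ell\beta^{-\ell}\ln(1/\gamma_\ell)<\infty$, then $n^{-\beta}$ is persistent.*

**Proof.** Shifting the sequence preserves convergence, so we may assume that $\mathcal H$ has an infinite $(\gamma_\ell)$-Littlestone tree. Put $g_\ell=\ln(1/\gamma_\ell)$ and
$$a_\ell=\beta^\ell\Big(1+\sum_{j>\ell}\beta^{-j}g_j\Big).$$
Then $a_\ell+g_\ell=\beta a_{\ell-1}$. Since $g_j$ is non-decreasing, $a_{\ell-1}\ge\beta^{\ell-1}+g_\ell/(\beta-1)$. Consequently
$$a_\ell-a_{\ell-1}=(\beta-1)a_{\ell-1}-g_\ell\ge(\beta-1)\beta^{\ell-1}\to\infty .$$
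Lemma 6 thus applies with $N_\ell=\lceil e^{a_\ell}\rceil$. For large $\ell$ and $N_{\ell-1}\le n\le N_\ell$, it gives
$$\bar L_{\mathcal D}(n)\ge\tfrac1{64}e^{-g_\ell-a_\ell}=\tfrac1{64}e^{-\beta a_{\ell-1}}\ge\tfrac1{64}n^{-\beta}.\qquad■$$

**Proof of Theorem 4(a).** If $\beta>\operatorname{ord}(\mathcal H)$, then $\mathcal H$ sustains $(e^{-b^\ell})$ for some $b\in(1,\beta)$. By Lemma 9, $n^{-\beta}$ is persistent.

If $1<\beta<\operatorname{ord}(\mathcal H)$, choose $b$ strictly between $\beta$ and $\operatorname{ord}(\mathcal H)$. The class does not sustain $\gamma_\ell=e^{-b^{\ell+1}}$. Apply Theorem 8 with $N_\ell=\lceil e^{b^\ell}\rceil$ and $\eta_{\mathcal D}\le1$. Then $\ln n_\ell=(1+o(1))b^\ell$. For every realizable $\mathcal D$ and infinitely many $\ell$,
$$\bar L_{\mathcal D}(n_\ell)\le\exp\big(-(1-o(1))b^{\ell+1}\big)=n_\ell^{-b+o(1)} .$$
Hence $n^{-\beta}$ is not persistent. ■

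### B.3. Stretched Exponential Rates

**Proof of Theorem 4(b).** Suppose there is an infinite tree with gaps greater than $1/\operatorname{tow}(\ell+\ell_0)$. Choose an integer $K>1/c$, and apply Lemma 6 with $N_\ell=\operatorname{tow}(\ell+\ell_0)^K$. For large $\ell$ and $N_{\ell-1}\le n\le N_\ell$,
$$\bar L_{\mathcal D}(n)\ge\tfrac1{32}\,2^{-(K+1)\operatorname{tow}(\ell+\ell_0-1)}\ge\tfrac1{32}\,2^{-(K+1)n^{1/K}} .$$
This eventually exceeds $e^{-n^c}$.

Conversely, suppose $\mathcal H$ does not sustain $(1/\operatorname{tow}(\ell))$. Choose an integer $K$ with $K/(K+1)>c$, and set
$$N_1=K+1,\qquad N_{\ell+1}=2^{N_\ell^K},\qquad\gamma_\ell=1/N_{\ell+1}.$$
Since $N_{\ell+1}^{K+1}\le2^{N_\ell^{K+1}}$, induction gives $N_\ell^{K+1}\le\operatorname{tow}(\ell+\ell_0)$ for a suitable $\ell_0$. So $\mathcal H$ does not sustain $(\gamma_\ell)$ either. In Theorem 8 we have $n_\ell=O(N_\ell^{K+1})$, and for infinitely many $\ell$,
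$$\bar L_{\mathcal D}(n_\ell)=O\big(N_\ell^K2^{-N_\ell^K}\big)\le\exp\big(-\Omega(n_\ell^{K/(K+1)})\big)=o\big(e^{-n_\ell^c}\big).\qquad■$$

### B.4. Near Linear Rates

**Proof of Theorem 4(c).** In both directions take $N_\ell=\lceil e^{c\ell^2/2}\rceil$, so that $N_{\ell+1}/N_\ell=\Theta(e^{c\ell})$.

Suppose $\mathcal H$ sustains $(e^{-c\ell})$. For large $\ell$ and $N_{\ell-1}\le n\le N_\ell$, Lemma 6 gives
$$n\,\bar L_{\mathcal D}(n)=\Omega\big(e^{-c\ell}N_{\ell-1}/N_\ell\big)=\Omega\big(e^{-2c(\ell-1)}\big).$$
Since $\ell-1\le\sqrt{2\ln n/c}$, this is $\Omega(e^{-\sqrt{8c\ln n}})$.

For the second statement, use the given learner $\widetilde h$ in Theorem 8. We have $\lambda_\ell=O(\ell^2)$ and $\eta_{\mathcal D}(N_\ell)\le\ell^{O(1)}/N_\ell$. Hence, for infinitely many $\ell$,
$$n_\ell\,\bar L_{\mathcal D}(n_\ell)\le\ell^{O(1)}e^{-c\ell}=\exp\big(-(1-o(1))\sqrt{2c\ln n_\ell}\big).\qquad■$$

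### B.5. Tree Classes

**Proof of Theorem 5.** The class $\mathcal T(\gamma_\ell)$ has an infinite tree with gaps $2\gamma_\ell$. The two "if" statements therefore follow from Lemma 9 and Theorem 4(c).

For the converses, fix a realizable $\mathcal D$. It is supported on countably many examples, any finitely many of which are consistent. By compactness of $\{\pm1\}^{\mathbb N}$, one function $h_\omega$ fits them all. Let $P_\ell$ be the mass of the nodes of $\omega$ at levels $\ell$ and deeper.

Use the following learner. It finds the deepest sample point whose label differs from $1/2$, if there is one. That example determines the labels of the point and all its ancestors. The learner predicts these labels there, and $1/2$ elsewhere. For every $n$ and $\ell$,
$$\bar L_{\mathcal D}(n)\le e^{-nP_\ell}+\gamma_{\ell+1}P_{\ell+1}. \tag{6}$$

Let $R$ be $n^{-\beta}$ or $R_\kappa$, and suppose that $\liminf\bar L_{\mathcal D}(n)/R(n)>0$. If some $P_\ell$ were zero, the loss would decay at least exponentially. So $a_\ell=\ln(1/P_\ell)$ is finite and tends to infinity. Apply (6) at $m_\ell=\lceil a_\ell^2e^{a_\ell}\rceil$. The first term is at most $e^{-a_\ell^2}=o(R(m_\ell))$. Taking logarithms, for large $\ell$,
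$$a_{\ell+1}+\ln\frac1{\gamma_{\ell+1}}\le\ln\frac1{R(m_\ell)}+O(1),\qquad\ln m_\ell=a_\ell+O(\ln a_\ell). \tag{7}$$

(a) For $R(n)=n^{-\beta}$, the right side of the inequality in (7) is $\beta a_\ell+O(\ln a_\ell)$. In particular $a_{\ell+1}\le(\beta+1)a_\ell$ eventually, so $\ln a_\ell=O(\ell)$. Dividing by $\beta^{\ell+1}$ gives
$$\beta^{-\ell-1}\ln\frac1{\gamma_{\ell+1}}\le\beta^{-\ell}a_\ell-\beta^{-\ell-1}a_{\ell+1}+O(\ell\beta^{-\ell}).$$
Summing over $\ell$ shows that the series converges.

(b) For $R=R_\kappa$ and any $\kappa'>\kappa$, (7) gives $a_{\ell+1}-a_\ell\le\kappa'\sqrt{a_\ell}-c\ell$ for large $\ell$. Put $u_\ell=\sqrt{a_\ell}$. Since $2u_\ell(u_{\ell+1}-u_\ell)\le a_{\ell+1}-a_\ell$,
$$u_{\ell+1}-u_\ell\le\frac{\kappa'}2-\frac{c\ell}{2u_\ell}.$$
Thus $U=\limsup u_\ell/\ell$ is finite. For every $V>U$, the increments are eventually at most $\kappa'/2-c/(2V)$, so $\kappa'\ge2U+c/V$. Letting $V\downarrow U$ shows that $U>0$ and
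$$\kappa'\ge2U+c/U\ge\sqrt{8c}.$$
As $\kappa'>\kappa$ was arbitrary, $\kappa\ge\sqrt{8c}$. ■

**Proof of Theorem 2(a).** By Theorem 5(a), the tree class with $\gamma_\ell=2^{-\lceil b^\ell\rceil}$ has persistent exponent $b$ for every $b\in[1,\infty)$. The choice $\gamma_\ell=2^{-\ell!}$ gives $\infty$. All labels are rational. ■

### B.6. Bounded ReLU Networks

**Proof of Theorem 3.** *Upper bound.* The network has $W=k(d+2)\le2kd$ bounded parameters, and it is Lipschitz in them, uniformly in $x$. Suppose it sustains $(e^{-c\ell})$. The first $\ell$ levels of the tree then yield $2^\ell$ parameter vectors at pairwise distance $\Omega(e^{-c\ell})$. Comparing volumes gives $2^\ell=O(e^{cW\ell})$, so $c\ge(\ln2)/W$. Hence the class does not sustain $(e^{-c\ell})$ for $c=1/(3kd)$.

We use two standard facts.

- A family of sets defined by one fixed Boolean combination of polynomial inequalities, in the point and in finitely many real parameters, has finite VC dimension (Goldberg and Jerrum, 1995).
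- For such a family, with probability at least $1-1/n$, every member that misses an i.i.d. sample of size $n$ has mass $O(\ln n/n)$ (Blumer et al., 1989).

These facts apply to the sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal N_{k,d}$. The parameter vectors that fit a sample form a compact set, and taking its lexicographically first element is a Borel rule. This learner has $\Pr[\widetilde h_n(X)\ne Y]=O(\ln n/n)$. Theorem 4(c) now applies, and $\sqrt{2c}>0.8/\sqrt{kd}$.

*Lower bound.* Let $p=\lfloor k/2\rfloor$, and write $x=(z,t,s)$ with $z\in[0,1]^{d-2}$. Let $z_0=0$, and let $z_1,\dots,z_{d-2}$ be the standard basis vectors. Take parameters
$$\theta_{j,i}\in\Big[\frac{j-1}p,\frac jp\Big],\qquad1\le j\le p,\quad0\le i\le d-2 .$$
There are $M=p(d-1)\ge kd/6$ of them. Let $\phi_j$ be the affine function with $\phi_j(z_i)=\theta_{j,i}$ for all $i$. Its coefficients lie in $[-1,1]$. After clipping, the function
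$$h_\theta(z,t,s)=\sum_{j=1}^p\Big[(t+s-\phi_j(z))_+-(t-\phi_j(z))_+\Big]$$
therefore belongs to $\mathcal N_{k,d}$.

We build a tree by maintaining an interval for each parameter and visiting the parameters cyclically. Suppose the current parameter is $\theta_{j,i}$, with interval $[a,a+3s]$. Label the node with the point $(z_i,a+s,s)$. At this point, summands with index below $j$ equal $s$, and those with index above $j$ equal $0$. The $j$-th summand equals $s$ when $\theta_{j,i}$ is in the left third of its interval, and $0$ when it is in the right third.

Label the two edges $js$ and $(j-1)s$, and restrict the interval to the corresponding third. Both labels lie in $[0,1]$ because $s\le1/(3p)$. Every parameter vector in the remaining box fits the whole path.

The gap at level $\ell$ is $3^{-\lceil\ell/M\rceil}/p$. So the class sustains $(e^{-c\ell})$ with $c=(\ln3)/M$. Since $\sqrt{8c}\le\sqrt{48\ln3/(kd)}<8/\sqrt{kd}$, Theorem 4(c) completes the proof. ■

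### B.7. Arbitrarily Slow Rates that Do Not Persist

**Proof of Theorem 2(c).** Let $\delta(K)=1/\operatorname{tow}(2K+2)$. The domain consists of triples $(\sigma,k,i)$, where $\sigma$ is a finite sequence of nonempty sign vectors and $1\le i\le k$. Consider an infinite sequence $v=(v_1,v_2,\dots)$ with $v_j\in\{\pm1\}^{k_j}$ and arbitrary lengths $k_j\ge1$. Its $j$-th *block* is $\{(v_{<j},k_j,i):i\le k_j\}$. Put $\delta_j=\delta(k_1+\dots+k_{j-1})$ and define
$$h_v(v_{<j},k_j,i)=\tfrac12+v_j(i)\,\delta_j,\qquad h_v=\tfrac12\text{ outside the blocks of }v .$$
Let $\mathcal H$ consist of all the $h_v$.

*No stretched exponential rate is persistent.* Suppose there is an infinite tree with gaps greater than $1/\operatorname{tow}(\ell+\ell_0)$. At each level $\ell$, follow an edge whose label is more than $1/(2\operatorname{tow}(\ell+\ell_0))$ away from $1/2$. The points on this branch are distinct, since both edges at each node must be consistent with the path above it. Any two of the examples are consistent and blocks are finite, so all the points lie in the blocks of one infinite sequence $v$.

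Let $K=k_1+\dots+k_j$. One of the first $K+1$ points lies beyond block $j$. Therefore
$$\frac1{2\operatorname{tow}(K+1+\ell_0)}<\frac1{\operatorname{tow}(2K+2)},$$
which is false for large $j$. So $\mathcal H$ does not sustain $(1/\operatorname{tow}(\ell))$, and Theorem 4(b) applies.

*Arbitrarily slow rates.* Fix a learner and a rate $R(n)\to0$. Set $p_1=1/2$ and $m_0=0$. Recursively choose $m_j>m_{j-1}$ with $R(m_j)\le p_j\delta_j$, and put
$$k_j=2m_j,\qquad p_{j+1}=\min\{p_j/2,\ 1/(4m_j)\}.$$
Spread mass $p_j$ uniformly over block $j$ for $j\ge2$, and spread the rest uniformly over block $1$. Label the points by $h_v$.

With probability at least $1/2$, the sample $S_{m_j}$ contains no point beyond block $j$. Its law conditional on this event depends only on $v_1,\dots,v_j$. At least half of block $j$ is unseen. So for fixed $v_{<j}$ and uniformly random $v_j$, the conditional expected loss on block $j$ is at least $p_j\delta_j/2$. Choose $v_1,v_2,\dots$ successively to attain this bound. The resulting distribution satisfies $L_{\mathcal D}(\widehat h_{m_j})\ge R(m_j)/4$ for every $j$. ■

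## Appendix C. Ordinal Ranks and Measurability

We use the boundedness theorem: *every analytic well-founded relation on a Polish space has countable rank* (Kechris, 1995, Theorem 31.1). We also use that analytic sets are universally measurable and are closed under countable unions, countable intersections, Borel preimages and projections.

**Proof of Lemma 7.** Define sets $A^\alpha_\ell$ of samples by recursion on the ordinal $\alpha$. A sample $S$ belongs to $A^\alpha_\ell$ if it is consistent and, for every $\xi<\alpha$, there exist $x,y,y'$ with
$$|y-y'|>\gamma_\ell,\qquad S+(x,y)\in A^\xi_{\ell+1},\qquad S+(x,y')\in A^\xi_{\ell+1}.$$
These sets decrease with $\alpha$, and at limit ordinals they are the intersections of their predecessors. By induction, $S\subseteq S'$ and $S'\in A^\alpha_\ell$ imply $S\in A^\alpha_\ell$. The consistent samples form an analytic set, so another induction shows that $A^\alpha_\ell$ is analytic for countable $\alpha$.

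Next we show that all these sets vanish at one countable stage. The pairs $(\ell,T)$, where $T$ is a labeled complete binary tree of finite depth, form a Polish space. Call a pair *admissible* if $T$ is a $(\gamma_\ell,\gamma_{\ell+1},\dots)$-Littlestone tree for $\mathcal H$. Write $(\ell,T')\prec(\ell,T)$ if both pairs are admissible and $T'$ extends $T$ by one level. This relation is analytic. It is well-founded because $\mathcal H$ does not sustain $(\gamma_\ell)$. Hence all its ranks lie below a countable ordinal $\alpha^*$.

We claim that if $(\ell,T)$ is admissible, $T$ has depth $j$, and every root-to-leaf sample lies in $A^\alpha_{\ell+j}$, then $(\ell,T)$ has rank at least $\alpha$. Indeed, for each $\xi<\alpha$, extend every leaf by the witnesses $x,y,y'$ in the definition. By induction the extended tree has rank at least $\xi$, which proves the claim.

Applied to the tree of depth zero, the claim shows that the empty sample is not in $A^{\alpha^*}_\ell$. Therefore $A^{\alpha^*}_\ell=\emptyset$ for every $\ell$. We may thus define
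$$\rho_\ell(S)=\max\{\alpha:S\in A^\alpha_\ell\}$$
for consistent $S$, and $\rho_\ell(S)=-1$ otherwise. Property (R1) follows at once, as does independence of $\ell$ for constant gaps.

For (R2), let $\alpha=\rho_\ell(S)$, and suppose that the set defining $I_\ell(S,S',x)$ contains $y,y'$ with $|y-y'|>\gamma_\ell$. By (R1), both $S+(x,y)$ and $S+(x,y')$ lie in $A^\alpha_{\ell+1}$. Then $S\in A^{\alpha+1}_\ell$, a contradiction.

For (R3), the map $\rho_\ell$ takes countably many values and has analytic superlevel sets, so it is universally measurable. For each $\alpha<\alpha^*$ and each real $u$, the set
$$\{(S',x):\ S'+(x,y)\in A^\alpha_{\ell+1}\text{ for some }y>u\}$$
is analytic, and the same holds with $y<u$. Splitting according to the countably many values of $\rho_\ell(S)$ shows that both endpoints of $I_\ell$ are universally measurable. ■
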